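# A sharp coercivity threshold for implicit quasivariational inequalities in normed spaces

Claude

*Autonomous unpublished manuscript*

Kien, Wong and Yao treated implicit quasivariational inequalities in normed spaces without interior-point assumptions, by imposing a strict coercivity inequality at all nearly feasible points outside a compact set. We show that this inequality may be violated by an amount $\omega(\rho)$, where $\rho$ is the distance from a point to its own constraint set and $\omega(0+)=0$. The constraint multifunction and $\rho$ are assumed lower semicontinuous. The constraint sets are closed and convex, and they meet or suitably approach a fixed compact convex set. The other data satisfy convexity and semicontinuity assumptions, with concavity required slightly beyond the constraint sets. A solution then exists if $\omega(t)=O(t)$, or if the constraints have a local modulus of continuity $\mu$ with $\liminf_{t\downarrow0}\mu(t)\omega(t)/t=0$. For concave $\omega$, both conditions are optimal in every infinite-dimensional normed space.

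Keywords: Implicit quasivariational inequality, coercivity, lower semicontinuity, Hölder continuity, Aubin property.

Mathematics Subject Classification 2020: 49J40, 49J53, 47J20.

## 1 INTRODUCTION

Throughout, $K$ is a nonempty closed convex subset of a real normed space $X$, and $C$ is a nonempty subset of a Hausdorff topological vector space $Y$. Given multifunctions $\Gamma:K\to2^K$ and $\Phi:K\to2^C$ with nonempty values and a function $\psi:K\times C\times K\to R$, the problem $IQVI(K,\Gamma,\Phi,\psi)$ asks for a pair $(\hat x,\hat z)$ with

$$\hat x\in\Gamma(\hat x),\quad \hat z\in\Phi(\hat x),\quad \psi(\hat x,\hat z,y)\le0\ \ \forall y\in\Gamma(\hat x).\tag{1}$$

Its marginal function and its residual are

$$f(x,y)=\inf_{z\in\Phi(x)}\psi(x,z,y),\qquad \rho(x)=d(x,\Gamma(x)).\tag{2}$$

Cubiotti and Yao studied (1) for discontinuous $\Phi$, first in finite dimension [12] and then in Banach spaces [13]. In the latter paper $\Gamma$ is Hausdorff lower semicontinuous and its values have interior points relative to $\mathrm{aff}(K)$. Kien, Wong and Yao [15, Theorem 3.3] dispensed with these two assumptions. They took $\Gamma$ lower semicontinuous and Hausdorff upper semicontinuous, with values meeting a finite-dimensional compact set $K_1$. They also required that $\{f\le0\}$ be closed in $K\times K$ and that, for a compact set $K_2$ and some $\gamma>0$,

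$$\sup_{y\in\Gamma(x)\cap K_1}f(x,y)>0\quad\text{whenever }x\in K\setminus K_2,\ \rho(x)\le\gamma.\tag{3}$$

They regarded these last two conditions as restrictive. Indeed, (3) already fails for the projection of a point onto the positive cone of $\ell_2$ (Example 3.1).

Later work has mostly used the language of quasiequilibria. For compact $K$, Castellani and Giuli [5, 7] extended to infinite-dimensional metrizable spaces a theorem of Cubiotti [11] that needs no upper semicontinuity. Cotrina and Zúñiga [10] treated compact sets in locally convex spaces. Non-strict coercivity conditions appear in [3] for fixed constraints and in [9] for moving constraints on unbounded subsets of $R^n$. These results on moving constraints rely on compactness or local compactness of $K$.

Our purpose is to determine how far (3) can be relaxed when neither local compactness nor interior points are available. In its simplest form, our condition is

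$$\sup_{y\in\Gamma(x)\cap K_1}f(x,y)\ge-\omega(\rho(x))\quad\text{whenever }x\in K\setminus K_2,\ \rho(x)\le\gamma,\tag{4}$$

where $K_1$ is a compact convex set of any dimension that meets every $\Gamma(x)$. Suppose that $\Gamma$, $\rho$ and $f$ are lower semicontinuous and that the convexity assumptions of Section 3 hold. Then (1) has a solution in each of the following cases:

- $\omega(t)=\kappa t$ for some constant $\kappa$;
- $\Gamma$ is locally Hölder of order $\alpha$, and $\omega(t)=\kappa t^\beta$ with $\alpha+\beta>1$;
- $\Gamma$ is locally Lipschitz, with arbitrary constants, and $\omega(t)\to0$ as $t\downarrow0$.

These are instances of a criterion that we prove to be optimal, for concave $\omega$ and $K=X$, in every infinite-dimensional normed space. In particular, existence can fail when $0<\alpha<1$ and $\alpha+\beta=1$. We know of no earlier result relating a loss of coercivity to the regularity of the constraints in this way.

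The main theorem has a weighted form that covers discontinuous $\Phi$. It implies an interior-point theorem of the kind proved in [13]. It also implies [15, Theorem 3.3], subject to one necessary correction. That theorem assumes concavity of $\psi(x,z,\cdot)$ only on $\Gamma(x)$, whereas its proof uses concavity on an enlargement of $\Gamma(x)$. Example 3.2 shows that the enlargement is indispensable.

Section 2 collects notation and tools. Section 3 contains the existence theorems and the proof of their optimality.

## 2 PRELIMINARIES

We write $B(x,r)$ and $\overline B(x,r)$ for open and closed balls, and $\mathrm{co}$ for the convex hull. The set $K$ is *boundedly compact* if its intersection with each closed ball is compact. Put

$$M=\{x\in K:x\in\Gamma(x)\},\qquad D_\gamma=\{x\in K:\rho(x)\le\gamma\},$$

$$H_\gamma(x)=\{y\in K:d(y,\Gamma(x))\le\gamma\}.$$

For a finite set $S$, let $d(S,\Gamma(x))=\min_{p\in S}d(p,\Gamma(x))$.

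The multifunction $\Gamma$ is lower semicontinuous (l.s.c.) if $\{x:\Gamma(x)\cap W\ne\emptyset\}$ is open in $K$ for every open $W$. It is Hausdorff upper semicontinuous if, for every $x$ and $\epsilon>0$, one has $\Gamma(x')\subset\Gamma(x)+B(0,\epsilon)$ for all $x'$ near $x$. Exchanging $\Gamma(x)$ and $\Gamma(x')$ in this inclusion defines Hausdorff lower semicontinuity.

A *modulus* is a nondecreasing function $\mu:[0,\infty)\to[0,\infty)$ with $\mu(t)\to0$ as $t\downarrow0$. We say that $\Gamma$ *has modulus $\mu$ along $M$* if, for all $x\in M$ and $p\in\Gamma(x)$, there are $c,r>0$ such that

$$d(q,\Gamma(x''))\le c\,\mu(\|x'-x''\|)\quad\forall x',x''\in K\cap B(x,r),\ \forall q\in\Gamma(x')\cap B(p,r).\tag{5}$$

For $\mu(t)=t$ this is the Aubin property [1].

**PROPOSITION 2.1** *(a) If $\Gamma$ is l.s.c., then $d(y,\Gamma(\cdot))$ is upper semicontinuous for every $y\in X$.*

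*(b) Let $\Gamma$ be l.s.c., let $F\subset K$ be compact, and let $W\subset X$ meet $\Gamma(x)$ for every $x\in F$. For each $\eta>0$ there is a finite set $S\subset W\cap K$ with $d(S,\Gamma(x))<\eta$ for all $x\in F$.*

*(c) If $\Gamma$ is Hausdorff upper semicontinuous, then $\rho$ is lower semicontinuous.*

*Proof* The inequality $d(y,\Gamma(x))<\eta$ means that $\Gamma(x)$ meets $B(y,\eta)$, which gives (a). For (b), the open sets $\{x:d(p,\Gamma(x))<\eta\}$, $p\in W\cap K$, cover $F$, and we take a finite subcover. For (c), the inclusion $\Gamma(x')\subset\Gamma(x)+B(0,\epsilon)$ gives $\rho(x)\le\|x-x'\|+\rho(x')+\epsilon$. $\square$

We shall use three published results.

**PROPOSITION 2.2** *(a) (Browder [4]) Let $Q\subset X$ be nonempty, compact and convex. If $T:Q\to2^Q$ has nonempty convex values and every fibre $\{x:q\in T(x)\}$ is open in $Q$, then $T$ has a fixed point.*

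*(b) (Fan [14]) Let $Z\subset Y$ be nonempty, compact and convex, and let $W\subset X$ be nonempty and convex. If $g:Z\times W\to R$ is convex and lower semicontinuous in the first variable and concave in the second, then $\min_Z\sup_Wg=\sup_W\min_Zg$.*

*(c) (Benyamini and Sternfeld [2]) In every infinite-dimensional normed space there is a Lipschitz retraction of the closed unit ball onto the unit sphere.*

## 3 EXISTENCE RESULTS

We begin with an arbitrary function $f:K\times K\to[-\infty,\infty)$. The weight $\sigma$ below needs no regularity. With $\theta=0$, the choice $\sigma\equiv1$ gives (4), and $\sigma\equiv0$ gives the non-strict form of (3).

**THEOREM 3.1** *Let $K_1\subset K$ be nonempty, compact and convex, and let $K_2\subset K$ be compact, possibly empty. Let $\gamma>0$, $\theta\in[0,1)$ and $\sigma:K\to[0,\infty)$, and let $\omega$ be a modulus. Suppose that:*

*(i) $\Gamma$ is l.s.c. with nonempty closed convex values, and $\rho$ is lower semicontinuous;*

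*(ii) the set $\Gamma_1(x):=\{y\in K_1:d(y,\Gamma(x))\le\theta\rho(x)\}$ is nonempty for every $x\in K$;*

*(iii) for $x\in D_\gamma$, one has $f(x,x)\le0$ and $f(x,\cdot)$ is concave on $H_\gamma(x)$;*

*(iv) the set $\{x\in D_\gamma:f(x,y)\le0\}$ is closed for every $y\in K$;*

*(v) if $x\in M$ and $\sup_{y\in\Gamma(x)}f(x,y)>0$, then there are $p\in\Gamma(x)$ and $\delta>0$ such that $f(x',p')>\delta\sigma(x')$ for all $(x',p')\in K\times K$ near $(x,p)$;*

*(vi) for $x\in D_\gamma\setminus K_2$,*

$$\sup_{y\in\Gamma_1(x)}f(x,y)\ge-\sigma(x)\,\omega(\rho(x));$$

*(vii) one of the following holds:*

- *(a) $\liminf_{t\downarrow0}\omega(t)/t<\infty$;*
- *(b) $\Gamma$ has a modulus $\mu$ along $M$ with $\liminf_{t\downarrow0}\mu(t)\omega(t)/t=0$.*

*Then there is a point $\hat x$ such that*

$$\hat x\in\Gamma(\hat x),\qquad f(\hat x,y)\le0\ \ \forall y\in\Gamma(\hat x).\tag{6}$$

*Proof* We first treat the case in which $K_2=\emptyset$ or $K$ is not boundedly compact. Suppose that (6) has no solution. We shall move $K_1$ slightly towards points at which $f$ is positive, and apply Browder's theorem on the displaced set.

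Replacing $\omega(t)$ by $\max\{\omega(t),t\}$ and $\mu(t)$ by $\max\{\mu(t),t\}$ preserves all the assumptions. So we may take both moduli positive for $t>0$.

The set $M_1=M\cap K_1$ is compact by (i). For $\delta>0$, consider the points $x\in K$ for which there is $p\in\Gamma(x)$ with $f(x',p')>\delta\sigma(x')$ for all $(x',p')$ near $(x,p)$. They form an open subset of $K$, because $\Gamma$ is l.s.c. These subsets increase as $\delta$ decreases, and they cover $M_1$ by (v). Fix $\delta$ so that one of them contains $M_1$.

In case (a), fix $\kappa>\liminf_{t\downarrow0}\omega(t)/t$ and put $b_0=\min\{\gamma,(1-\theta)\delta/\kappa\}$. In case (b), put $b_0=\gamma$.

By compactness and Proposition 2.1(a), we can choose $x_i\in M_1$, $p_i\in\Gamma(x_i)$ and $0<3s_i<r_i\le1$, for $1\le i\le n$, such that $O:=\bigcup_{i=1}^nB(x_i,s_i)$ contains $M_1$ and

$$f(x,p)>\delta\sigma(x)\quad\forall x\in K\cap B(x_i,r_i),\ \forall p\in K\cap B(p_i,r_i),\tag{7}$$

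$$d(p_i,\Gamma(x))<\min\{b_0,r_i/3\}\quad\forall x\in K\cap\overline B(x_i,3s_i).\tag{8}$$

In case (b) we also arrange that (5) holds at each $(x_i,p_i)$, with radius $r_i$ and a common constant $c>0$. We allow $n=0$.

There is $a>0$ such that

$$x\in K\setminus O,\ \ d(x,K_1)\le a\quad\Longrightarrow\quad\rho(x)>a.\tag{9}$$

Otherwise the compactness of $K_1$ and the lower semicontinuity of $\rho$ would produce a point of $M_1\setminus O$.

Fix $p_0\in K_1$ and put $r_0=1$. Choose $R>0$ with $\|u-y\|\le R$ for all $y\in K_1$ and $u\in\mathrm{co}\bigcup_{i=0}^nB(p_i,1)$. For $t>0$ put

$$\epsilon=\omega(t)/\delta,\qquad b=\min\{\gamma,(1-\theta)t/\epsilon\}.$$

We consider only those $t$ that are small enough to satisfy

$$t\le\min\{a,\gamma\},\qquad\epsilon<1,\qquad\epsilon R\le(1-\theta)a.\tag{10}$$

For a nonempty finite set $S\subset K$ and $\lambda\in[0,1]$, let

$$Q(\lambda,S)=(1-\lambda)K_1+\lambda\,\mathrm{co}\,S.$$

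This is a compact convex subset of $K$.

**LEMMA 3.1** *There are $t$ satisfying (10) and finite sets $S_i\subset K\cap B(p_i,r_i)$, $0\le i\le n$, with nonempty union $S$, such that for $1\le i\le n$*

$$d(S_i,\Gamma(x))<b\quad\forall x\in Q(\epsilon,S)\cap\overline B(x_i,2s_i).$$

*Proof* In case (a), take a small $t$ with $\omega(t)\le\kappa t$. Then $b\ge b_0$, and (8) shows that $S_i=\{p_i\}$ will do.

In case (b), put $\eta=2c\mu(t)$ and $N=\lceil2R\epsilon/t\rceil$. Along a suitable sequence $t\downarrow0$ we have $\epsilon\eta/t\to0$. Along the same sequence,

$$N\eta\le2R\epsilon\eta/t+\eta\to0,\qquad Nt\le2R\epsilon+t\to0.$$

We can therefore fix $t$ satisfying (10) and, for $1\le i\le n$,

$$\eta\le\gamma,\qquad\epsilon\eta\le(1-\theta)t/2,\qquad Nt\le s_i,\qquad(N+1)\eta\le r_i/3.\tag{11}$$

We raise $\lambda$ from $0$ to $\epsilon$ through the values $\lambda_k=k\epsilon/N$, correcting the finite sets at each step. Keep $S_0^k=\{p_0\}$. For $0\le k\le N$ and $i\ge1$ we construct finite sets $S_i^k\subset K\cap B(p_i,r_i/3+k\eta)$ such that, with $S^k=\bigcup_{i=0}^nS_i^k$,

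$$d(S_i^k,\Gamma(x))<\eta\quad\forall x\in F_i^k:=Q(\lambda_k,S^k)\cap\overline B(x_i,3s_i-kt).\tag{12}$$

For $k=0$, the set $Q(0,S^0)=K_1$ does not depend on $S^0$. So (8) and Proposition 2.1(b), with $W=B(p_i,r_i/3)$, provide $S_i^0$.

Suppose that (12) holds for some $k<N$. Proposition 2.1(b) gives finite sets $S_i^{k+1}\subset K\cap(S_i^k+B(0,\eta))$ with

$$d(S_i^{k+1},\Gamma(x))<\eta/2\quad\forall x\in F_i^k.\tag{13}$$

Let $x'\in F_i^{k+1}$, and write $x'=(1-\lambda_{k+1})y+\lambda_{k+1}u'$ with $y\in K_1$ and $u'\in\mathrm{co}\,S^{k+1}$. Choose $u\in\mathrm{co}\,S^k$ with $\|u-u'\|<\eta$, and put $x=(1-\lambda_k)y+\lambda_ku$. Then

$$\|x'-x\|\le\frac\epsilon N\|u'-y\|+\lambda_k\|u'-u\|\le\frac t2+\epsilon\eta\le t.$$

Hence $x\in F_i^k$. By (13) there are $p\in S_i^{k+1}$ and $q\in\Gamma(x)$ with $\|p-q\|<\eta/2$. We have $x,x'\in B(x_i,r_i)$, and $q\in B(p_i,r_i)$ by (11). Thus (5) gives

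$$d(p,\Gamma(x'))<\eta/2+c\mu(t)=\eta,$$

which is (12) for $k+1$.

Finally take $S_i=S_i^N$. The assertion follows because $3s_i-Nt\ge2s_i$ and $\eta\le b$. $\square$

**LEMMA 3.2** *For the same $t$, the finite sets $S_i\subset K\cap B(p_i,r_i)$ can be chosen so that $Q=Q(\epsilon,S)$ misses $K_2$ and, for $1\le i\le n$,*

$$d(S_i,\Gamma(x))<b\quad\forall x\in Q\cap B(x_i,s_i).\tag{14}$$

*Proof* Start with the sets of Lemma 3.1. If $K_2=\emptyset$, nothing needs to be changed. Otherwise $K$ is closed and not boundedly compact, so it has a bounded subset $V$ that lies in no compact subset of $X$.

The functions $d(S_i,\Gamma(\cdot))$ are upper semicontinuous. Hence, for small $\nu>0$ and each $i\ge1$, we have $d(S_i,\Gamma(x'))<b-\nu$ whenever $x'\in K$ is within $\nu$ of the compact set $Q(\epsilon,S)\cap\overline B(x_i,2s_i)$. We may also assume that $\nu\le s_i$ for $i\ge1$, and that $S_i+\overline B(0,\nu)\subset B(p_i,r_i)$ for $i\ge0$.

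Fix $\tau\in(0,1)$ such that $\tau\|v-p\|\le\nu$ for all $v\in V$ and $p\in S$. For $v\in V$ put $S_i'=(1-\tau)S_i+\tau v$ and $S'=\bigcup_iS_i'$. Each point of $S$ moves by at most $\nu$, and each point of $Q(\epsilon,S')$ is within $\nu$ of $Q(\epsilon,S)$. So the new sets lie in $K\cap B(p_i,r_i)$ and satisfy (14), whichever $v\in V$ is chosen.

Now $Q(\epsilon,S')=Q_0+\epsilon\tau v$, where $Q_0=(1-\epsilon)K_1+\epsilon(1-\tau)\,\mathrm{co}\,S$ does not depend on $v$. It remains to choose $v\in V$ outside the compact set $(\epsilon\tau)^{-1}(K_2-Q_0)$. $\square$

We return to the theorem. With $Q$ as in Lemma 3.2, define $T:Q\to2^Q$ by

$$T(x)=\begin{cases}\{q\in Q:d(q,\Gamma(x))<\rho(x)\}&\text{if }\rho(x)>t,\\ \{q\in Q:d(q,\Gamma(x))<t,\ f(x,q)>0\}&\text{if }\rho(x)\le t.\end{cases}$$

By (i) and (iii), $T(x)$ is convex and does not contain $x$. The fibre of $T$ over $q$ is

$$\{x\in Q:d(q,\Gamma(x))<\max\{t,\rho(x)\}\}\setminus\{x\in D_t:f(x,q)\le0\}.$$

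It is open in $Q$ by (i), (iv) and Proposition 2.1(a). We show that $T(x)\ne\emptyset$ by considering the points

$$q=(1-\epsilon)y+\epsilon p\in Q,\qquad y\in\Gamma_1(x),\ p\in S.$$

Let $x\in Q\setminus O$. Since $d(x,K_1)\le\epsilon R\le a$, (9) gives $\rho(x)>a\ge t$. Any such $q$ belongs to $T(x)$, because

$$d(q,\Gamma(x))\le\theta\rho(x)+\epsilon R\le\theta\rho(x)+(1-\theta)a<\rho(x).$$

Now let $x\in Q\cap B(x_i,s_i)$, and use (14) to choose $p\in S_i$ with $d(p,\Gamma(x))<b$. For every $y\in\Gamma_1(x)$, the convexity of $d(\cdot,\Gamma(x))$ gives

$$d(q,\Gamma(x))<\theta\rho(x)+(1-\theta)t\le\max\{t,\rho(x)\}.$$

This suffices if $\rho(x)>t$. If $\rho(x)\le t$, then $x\in D_\gamma\setminus K_2$ and $y,p\in H_\gamma(x)$. From (iii), (vi), (7) and $\omega(t)=\epsilon\delta$ we obtain

$$\sup_{y\in\Gamma_1(x)}f(x,(1-\epsilon)y+\epsilon p)\ge-(1-\epsilon)\sigma(x)\omega(t)+\epsilon f(x,p)\ge\epsilon\big(f(x,p)-\delta\sigma(x)\big)>0.$$

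So $T(x)\ne\emptyset$ here too. By Proposition 2.2(a), $T$ has a fixed point, which is impossible. This settles the first case.

It remains to treat a boundedly compact $K$ with arbitrary $K_2$. Suppose again that (6) has no solution. By (v) and the lower semicontinuity of $\Gamma$, each point of $M\cap K_2$ has an open neighbourhood $U$ and an associated bounded set $W$ such that, for every $x\in U\cap K$, some $y\in\Gamma(x)\cap W$ satisfies $f(x,y)>0$.

Finitely many of these neighbourhoods cover $M\cap K_2$. On the rest of $K_2$ we have $\rho>\gamma'$ for some $\gamma'\in(0,\gamma]$. Let $K_1'$ be the intersection of $K$ with a closed ball containing $K_1$ and the finitely many sets $W$. All the assumptions then hold with $(K_1',\emptyset,\gamma')$ in place of $(K_1,K_2,\gamma)$. The first case gives a solution of (6), a contradiction. $\square$

From now on $f$ is the marginal function (2). We use the following assumption on the variable $z$:

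(A) For $x\in M$, the set $\Phi(x)$ is compact and convex, and the restriction of $\psi(x,\cdot,\cdot)$ to $\Phi(x)\times\Gamma(x)$ is convex and lower semicontinuous in $z$ and concave in $y$.

**THEOREM 3.2** *If (A) and conditions (i)–(vii) of Theorem 3.1 hold, then $IQVI(K,\Gamma,\Phi,\psi)$ has a solution.*

*Proof* Take $\hat x$ as in (6). By Proposition 2.2(b),

$$\min_{z\in\Phi(\hat x)}\sup_{y\in\Gamma(\hat x)}\psi(\hat x,z,y)=\sup_{y\in\Gamma(\hat x)}f(\hat x,y)\le0.$$

Any minimizer $\hat z$ gives a solution $(\hat x,\hat z)$ of (1). $\square$

To recover [15, Theorem 3.3], with concavity assumed on $H_\gamma(x)$, take $\sigma\equiv0$, $\theta=0$ and $\omega(t)=t$. Replace the finite-dimensional compact set $K_1$ by its convex hull. Then (i) follows from Proposition 2.1(c), while (iv) and (v) follow from the closedness of $\{f\le0\}$.

The next result gives the three cases announced in Section 1.

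**COROLLARY 3.1** *Assume (A) and (i)–(iii), and let $f$ be lower semicontinuous on $K\times K$. Put $h(x)=\sup_{y\in\Gamma_1(x)}f(x,y)$, and let $\kappa,\alpha,\beta>0$. Then (1) has a solution in each of the following cases:*

*(a) $h\ge-\kappa\rho$ on $D_\gamma\setminus K_2$;*

*(b) $\Gamma$ has modulus $t^\alpha$ along $M$, $h\ge-\kappa\rho^\beta$ on $D_\gamma\setminus K_2$, and $\alpha+\beta>1$;*

*(c) $\Gamma$ has the Aubin property along $M$, and $\liminf_kh(x_k)\ge0$ whenever $x_k\in K\setminus K_2$ and $\rho(x_k)\to0$.*

*Proof* Lower semicontinuity of $f$ gives (iv) and (v) with $\sigma\equiv1$, so (a) and (b) are immediate. In case (c), decrease $\gamma$ until $h\ge-1$ on $D_\gamma\setminus K_2$. Then

$$\omega(t)=\sup\big(\{0\}\cup\{-h(x):x\in D_\gamma\setminus K_2,\ \rho(x)\le t\}\big)$$

is a modulus satisfying (vi), and (vii)(b) holds with $\mu(t)=t$. $\square$

For generalized quasivariational inequalities on the whole space, a natural weight makes the closedness assumption of [15] sufficient.

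**COROLLARY 3.2** *Let $K=X$, let $C=Y=X^*$ carry the weak-star topology, and let $\psi(x,z,y)=\langle z,x-y\rangle$. Suppose that $\Phi$ has nonempty compact convex values and that $\{f\le0\}$ is closed in $X\times X$. If (i), (ii), (vi) and (vii) hold with $\sigma(x)=\inf\{\|z\|:z\in\Phi(x)\}$, then (1) has a solution.*

*Proof* Only (v) needs checking. If $f(x,p)>0$, then $f>0$ on $B(x,r)\times B(p,2r)$ for some $r>0$. Let $x'\in B(x,r)$, $p'\in B(p,r)$ and $z\in\Phi(x')$. Since $\langle z,x'-p'-v\rangle>0$ whenever $\|v\|\le r$, we have $\langle z,x'-p'\rangle\ge r\|z\|$. Thus $f(x',p')$ is positive and at least $r\sigma(x')$, so (v) holds with $\delta=r/2$. $\square$

These assumptions are unchanged when $\Phi$ is multiplied by an arbitrary positive function. In particular, they do not imply any semicontinuity of $\Phi$.

Since (vi) is non-strict, Theorem 3.1 also yields an interior-point theorem of the kind proved in [13], with coercivity imposed only on $M$.

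**COROLLARY 3.3** *Let $X$ be a Banach space, let $K_1,K_2\subset K$ be compact, and assume (A). Suppose that:*

*(a) $\Gamma$ is Hausdorff lower semicontinuous with closed convex values, and $M$ is closed;*

*(b) $\Gamma(x)\cap K_1$ and $\Gamma^\circ(x):=\mathrm{int}_{\mathrm{aff}(K)}\Gamma(x)$ are nonempty for every $x\in K$;*

*(c) $\{x\in M:f(x,y)\le0\}$ is closed for every $y\in K$;*

*(d) for $x\in M$, the set $\{y\in K:f(x,y)\le0\}$ is closed and contains $x$;*

*(e) $\sup_{y\in\Gamma(x)\cap K_1}f(x,y)\ge0$ for $x\in M\setminus K_2$.*

*Then (1) has a solution.*

*Proof* The affine space $L=\mathrm{aff}(K)$ is closed, since it contains a closed subset of $X$ with nonempty interior in $L$. By (a) and Rådström's cancellation law [18], the sets $\{x:y\in\Gamma^\circ(x)\}$ are open in $K$. Indeed, if $B_0$ is the unit ball of $L-L$, then $y+2\epsilon B_0\subset\Gamma(x')+\epsilon B_0$ implies $y+\epsilon B_0\subset\Gamma(x')$.

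Let $j(x,y)$ equal $1$ for $y\in\Gamma^\circ(x)$, $0$ for the other points of $\Gamma(x)$, and $-\infty$ elsewhere. Put $\tilde f=\min\{f,j\}$ when $x\in M$, and $\tilde f=j$ otherwise. Then $\tilde f(x,\cdot)$ is concave and $\tilde f(x,x)\le0$. The sets $P(x)=\{y:\tilde f(x,y)>0\}$ are convex and open in $L$, and $P$ has open fibres.

Suppose that $P(x)\ne\emptyset$. This set is the union of the sets $P_k=\bigcap\{P(x'):x'\in K\cap B(x,1/k)\}$. By Baire's theorem, some $\overline{P_k}$ contains an open ball $W$ of $L$. For $x'\in K\cap B(x,1/k)$ we get $W\subset\mathrm{int}_L\overline{P(x')}=P(x')$.

Hence Theorem 3.1 applies to $\tilde f$, the constant constraint $K$ and the compact convex set $\overline{\mathrm{co}}\,K_1$, with $\sigma\equiv0$ and $\omega(t)=t$. Here (vi) follows from (b) and (e). We obtain $\hat x$ with $P(\hat x)=\emptyset$. Then $\hat x\in M$ and $f(\hat x,\cdot)\le0$ on $\Gamma^\circ(\hat x)$, hence on $\Gamma(\hat x)$ by (d). Proposition 2.2(b) supplies $\hat z$. $\square$

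The following classical situation shows why a loss of coercivity should be allowed.

**Example 3.1** Let $K=X=\ell_2$ and let $G$ be nonempty, closed and convex. Let $m,A:X\to X$ be continuous with relatively compact ranges, and let $\lambda:X\to(0,\infty)$ be arbitrary. Put

$$\Gamma(x)=m(x)+G,\qquad\Phi(x)=\{\lambda(x)(x-Ax)\},\qquad\psi(x,z,y)=\langle z,x-y\rangle.$$

Let $y$ and $x'$ be the projections of $Ax$ and $x$ onto $\Gamma(x)$. As $x$ varies, $y$ stays in a compact convex set $K_1$, and $\|y-Ax\|$ is bounded by a constant $\kappa$. Moreover,

$$\langle x-Ax,x-y\rangle=\|x-y\|^2+\langle y-Ax,x'-y\rangle+\langle y-Ax,x-x'\rangle\ge-\kappa\rho(x).$$

So Theorem 3.2 applies with $\sigma=\lambda$ and $\omega(t)=\kappa t$.

Now let $G$ be the positive cone, which has empty interior, and take $m\equiv0$, $A\equiv-e_1$ and $\lambda\equiv1$. For $0<s<\min\{1,\gamma\}$ and $y\in G$ we have $f(-se_1,y)\le-s(1-s)$. For any compact $K_1$, the supremum in (3) is therefore negative on a ball around $-se_1$ contained in $D_\gamma$. No compact set contains this ball, so (3) fails for every choice of $K_1$, $K_2$ and $\gamma$.

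We next prove that (vii) is optimal.

**THEOREM 3.3** *Let $K=X$ be an infinite-dimensional normed space, and let $\omega$ be a concave modulus with $\omega(t)/t\to\infty$ as $t\downarrow0$. There is a problem (1), with $\Phi$ a constant singleton in $X^*$ and $\psi(x,z,y)=\langle z,x-y\rangle$, such that:*

*(a) the values of $\Gamma$ are compact segments, and for some $c,t_0>0$ the Hausdorff distance between $\Gamma(x)$ and $\Gamma(x')$ is at most $c\,t/\omega(t)$ whenever $0<t=\|x-x'\|\le t_0$;*

*(b) (A) and (i)–(vi) hold with $K_1=\{0\}$, $K_2=\emptyset$, $\theta=0$, $\sigma\equiv1$ and some $\gamma>0$;*

*(c) $M=\{0\}$, and there is no solution.*

*Proof* Choose $e\in X$ and $\ell\in X^*$ with $\|e\|=\|\ell\|=\ell(e)=1$. Write $x=se+w$, where $s=\ell(x)$ and $w\in E=\ker\ell$.

Compose the radial retraction of $E$ onto its unit ball with the map of Proposition 2.2(c). This gives a $\Lambda$-Lipschitz map $\pi$ from $E$ onto its unit sphere, with $\Lambda\ge1$ and $\pi(v)=v/\|v\|$ for $\|v\|\ge1$. Since $\pi(-\pi(v))=-\pi(v)$,

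$$2=\|\pi(v)-\pi(-\pi(v))\|\le\Lambda\|v+\pi(v)\|\quad\forall v\in E.\tag{15}$$

The map $J(\tau,w)=\tau\pi(w/\tau)$ is Lipschitz on $(0,\infty)\times E$. It is clearly $\Lambda$-Lipschitz in $w$. For $0<\tau'\le\tau$, the quantity $\tau'\|\pi(w/\tau)-\pi(w/\tau')\|$ vanishes if $\|w\|\ge\tau$ and is at most $\Lambda(\tau-\tau')$ otherwise. So $J$ is $(1+\Lambda)$-Lipschitz in $\tau$.

Choose $t_0>0$ with $t_0\le\omega(t_0)<\omega(2t_0)$, and put $s_0=\omega(t_0)$. By concavity, $\omega:[0,t_0]\to[0,s_0]$ has a Lipschitz inverse $\tau(\cdot)$. Extend it by $\tau(s)=t_0$ for $s\ge s_0$. The function $t/\omega(t)$ is nondecreasing. Hence $\tau(s)/s$ is nondecreasing on $(0,s_0]$ and is at most $1$ for all $s>0$. Define

$$g(x)=\begin{cases}-J(\tau(s),w)/s&\text{if }s>0,\\0&\text{if }s\le0,\end{cases}\qquad\Gamma(x)=\{\lambda(e+g(x)):0\le\lambda\le1\}.$$

For $s>0$ we have $\|g(x)\|=\tau(s)/s\le1$.

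To prove (a), it suffices to estimate $\|g(x)-g(x')\|$, where $x'=s'e+w'$. We may assume that $s'\le s$ and $s>0$. If $s'>0$, then

$$\|g(x)-g(x')\|\le\frac{\|J(\tau(s),w)-J(\tau(s'),w')\|}s+\frac{\tau(s')}{s'}\cdot\frac{s-s'}s\le\frac{ct}s$$

for a constant $c\ge2$. If $s'\le0$, the bound $ct/s$ holds because $t\ge s$.

If $t\le\tau(s)$, then $\omega(t)\le s$, and the required estimate follows. If $\tau(s)<t\le t_0$, then $s<s_0$ and

$$\|g(x)-g(x')\|\le\frac{2\tau(s)}s=\frac{2\tau(s)}{\omega(\tau(s))}\le\frac{2t}{\omega(t)}.$$

This proves (a). Since $t/\omega(t)\to0$, $\Gamma$ is Hausdorff continuous, and (i) holds.

We next bound $\rho$ from below. Let $s>0$ and $\lambda\in[0,1]$, and put $\Delta=\|x-\lambda(e+g(x))\|$. Applying $\ell$ gives $|s-\lambda|\le\Delta$. Hence

$$\|w-sg(x)\|=\|x-s(e+g(x))\|\le3\Delta.$$

By (15) with $v=w/\tau(s)$, the left side is at least $2\tau(s)/\Lambda$. Thus

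$$\rho(x)\ge k\,\tau(s)\quad\text{for }s>0,\qquad\text{where }k=\frac2{3\Lambda}<1.\tag{16}$$

Take $\Phi\equiv\{-k\ell\}$, so that $f(x,y)=k\ell(y-x)$, and fix $0<\gamma<kt_0$. Conditions (A) and (ii)–(v) are immediate. Let $x\in D_\gamma$. If $s\le0$, then $f(x,0)\ge0$. If $s>0$, then $\tau(s)<t_0$ by (16), and concavity gives

$$\omega(\rho(x))\ge\omega(k\tau(s))\ge k\,\omega(\tau(s))=ks=-f(x,0).$$

This proves (vi), and with it (b).

By (16), a fixed point of $\Gamma$ has $s\le0$. It then lies on the segment from $0$ to $e$, so it is $0$. Since $e\in\Gamma(0)$ and $f(0,e)=k>0$, we obtain (c). $\square$

Fix an infinite-dimensional normed space $K=X$, a concave modulus $\omega$ and a modulus $\mu$. Theorems 3.2 and 3.3 give two equivalences:

- Conditions (A) and (i)–(vi) guarantee a solution if and only if $\omega(t)=O(t)$ as $t\downarrow0$.
- For multifunctions with modulus $\mu$ along $M$, they guarantee a solution if and only if $\liminf_{t\downarrow0}\mu(t)\omega(t)/t=0$.

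For the first, note that $\omega(t)/t$ is monotone. For the second, a positive lower limit implies that $\omega(t)/t\to\infty$ and $t/\omega(t)=O(\mu(t))$.

The same construction explains the form of (iii) and (v).

**Example 3.2** Take $\Gamma$, $e$ and $\ell$ from the preceding proof, for instance with $\omega(t)=\sqrt t$. The function $\rho$ is continuous and vanishes only at $0$. Let $C$ be a singleton, so that $\psi$ can be identified with $f$.

(a) Put $f(0,y)=\ell(y)$ and, for $x\ne0$,

$$f(x,y)=\ell(y-x)+(1+|\ell(x)|)\min\{1,\|y-x\|/\rho(x)\}.$$

Then $f(x,x)=0$. For $x\ne0$ and $y\in\Gamma(x)$ the minimum equals $1$, so $f(x,\cdot)$ is affine on $\Gamma(x)$ and $f(x,0)\ge1$. The set $\{f>0\}$ is open, because $f$ is continuous where $x\ne0$ and $f(x,y)\ge\ell(y-x)$ everywhere.

All the printed assumptions of [15, Theorem 3.3] therefore hold with $K_1=K_2=\{0\}$. Yet $M=\{0\}$ and $f(0,e)=1$, so there is no solution. The additional concavity is used in step $(a_5)$ of the proof in [15], where a finite-dimensional theorem is applied to the enlarged constraints.

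(b) Put $f(x,y)=\lambda(x)\ell(y-x)$, where $\lambda(0)=1$ and $\lambda(x)=\rho(x)/(1+|\ell(x)|)$ for $x\ne0$. The set $\{f\le0\}$ is closed and $f(x,0)\ge-\rho(x)$, but again there is no solution. So, for $\sigma\equiv1$, condition (v) cannot be replaced by the closedness of $\{f\le0\}$.

We close by comparing the argument with earlier ones. Enlarged constraint sets were used in [15], and were combined with Browder's selection and fixed point theorems in [6]. Moving slightly towards a test point is Minty's device [16], applied here to a whole compact convex set. A linear loss $\kappa\rho$ is suggested by exact penalization [8], and the successive corrections in Lemma 3.1 resemble Nadler's iteration [17]. What is new is the balance between $\mu$ and $\omega$, together with its optimality.

Our results do not contain the theorems of [5, 7, 9, 11] for compact or finite-dimensional $K$, where closedness of $M$ replaces lower semicontinuity of $\rho$. Optimality has been proved for $K=X$ and concave $\omega$. We do not claim it for every closed convex set $K$.

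## References

[1] Aubin, J. P., 1984, Lipschitz behavior of solutions to convex minimization problems. *Mathematics of Operations Research*, **9**, 87-111.

[2] Benyamini, Y., and Sternfeld, Y., 1983, Spheres in infinite-dimensional normed spaces are Lipschitz contractible. *Proceedings of the American Mathematical Society*, **88**, 439-445.

[3] Bianchi, M., and Pini, R., 2005, Coercivity conditions for equilibrium problems. *Journal of Optimization Theory and Applications*, **124**, 79-92.

[4] Browder, F. E., 1968, The fixed point theory of multi-valued mappings in topological vector spaces. *Mathematische Annalen*, **177**, 283-301.

[5] Castellani, M., and Giuli, M., 2015, An existence result for quasiequilibrium problems in separable Banach spaces. *Journal of Mathematical Analysis and Applications*, **425**, 85-95.

[6] Castellani, M., and Giuli, M., 2015, Approximate solutions of quasiequilibrium problems in Banach spaces. arXiv:1504.01428.

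[7] Castellani, M., and Giuli, M., 2020, Existence of quasiequilibria in metric vector spaces. *Journal of Mathematical Analysis and Applications*, **484**, 123751.

[8] Clarke, F. H., 1983, *Optimization and Nonsmooth Analysis*, Wiley, New York.

[9] Cotrina, J., Hantoute, A., and Svensson, A., 2019, Coerciveness condition for quasi-equilibrium problems. arXiv:1901.09116.

[10] Cotrina, J., and Zúñiga, J., 2018, A note on quasi-equilibrium problems. *Operations Research Letters*, **46**, 138-140.

[11] Cubiotti, P., 1997, Existence of Nash equilibria for generalized games without upper semicontinuity. *International Journal of Game Theory*, **26**, 267-273.

[12] Cubiotti, P., and Yao, J. C., 1997, Discontinuous implicit quasi-variational inequalities with applications to fuzzy mappings. *Mathematical Methods of Operations Research*, **46**, 213-228.

[13] Cubiotti, P., and Yao, J. C., 2007, Discontinuous implicit generalized quasi-variational inequalities in Banach spaces. *Journal of Global Optimization*, **37**, 263-274.

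[14] Fan, K., 1953, Minimax theorems. *Proceedings of the National Academy of Sciences of the U.S.A.*, **39**, 42-47.

[15] Kien, B. T., Wong, N. C., and Yao, J. C., 2007, On the solution existence of implicit quasivariational inequalities with discontinuous multifunctions. *Optimization*, **56**, 515-526.

[16] Minty, G. J., 1962, Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, **29**, 341-346.

[17] Nadler, S. B., Jr., 1969, Multi-valued contraction mappings. *Pacific Journal of Mathematics*, **30**, 475-488.

[18] Rådström, H., 1952, An embedding theorem for spaces of convex sets. *Proceedings of the American Mathematical Society*, **3**, 165-169.
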